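# Terminal Costs in Linear Quadratic Control of Singular Volterra Equations: Critical Orders and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Lin and Yong solved the linear quadratic problem for Volterra equations with the singularity $(t-s)^{\beta-1}$ when $\beta>\frac12$. We determine how far this restriction can be removed, for a terminal weight $G\ge0$ and a terminal target. For Lipschitz coefficients and any $0<\beta<1$, an optimal control exists for every target if and only if $GA_0^{j-1}B_0=0$ for $1\le j\le 1/(2\beta)$, where $A_0,B_0$ are the coefficients at the terminal time. Whether or not this holds, minimizing sequences converge to the solution of a problem with a reduced terminal weight, which has a causal feedback representation.

For Lipschitz data with $B_0\ne0$ and $G>0$, and for targets outside a proper affine subspace, we find the exact order of the cost lost by piecewise polynomial controls of fixed degree on $N$ equal cells. It is $N^{-\rho}$ with $\rho=\min_{1\le j\le\nu}|1-2j\beta|$, where $\nu$ is the length of the Kalman flag of $(A_0,B_0)$. The exceptions are the integers $1/\beta\le2\nu$: even ones give $1/\log N$, and odd ones give $N^{-\beta}\log^2N$. Under the same assumptions we find the exact order of the loss caused by an amplitude bound.

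## 1. Introduction.

Fix $T>0$ and $0<\beta<1$. Let a control $u(\cdot)\in\mathscr U=L^2(0,T;\mathbb R^m)$ drive a state with values in $\mathbb R^n$ through
$$X(t)=\varphi(t)+\int_0^t\frac{A(t,s)X(s)+B(t,s)u(s)}{(t-s)^{1-\beta}}\,ds.\tag{1.1}$$
Linear Caputo systems of order $\beta$ have this form. Given a target $\xi\in\mathbb R^n$, the cost is
$$J(u)=\int_0^T\big(\langle QX,X\rangle+\langle Ru,u\rangle\big)dt+\langle G(X(T)-\xi),X(T)-\xi\rangle,\tag{1.2}$$
where $Q(t)\ge0$, $R(t)\ge\delta I>0$ and $G\ge0$. We call $u\in\mathscr U$ *admissible* if the integral defining $GX(T)$ converges absolutely (see Section 2). Bounded controls are always admissible.

**Problem (P).** Minimize $J$ over the admissible controls. The infimum is denoted by $V$.

Pritchard–You [9] constructed causal feedback for Volterra systems with continuous kernels, and Lin–Yong [7] proved a maximum principle for singular kernels. Han–Lin–Yong [5] obtained the optimal control of (1.1), its causal feedback representation, and a Galerkin-based scheme for the associated Fredholm equations. Up to a constant, (1.2) is their cost with $g=-G\xi$ and without cross or linear running terms. They require $\beta>\frac12$, because otherwise a square integrable control can make $X(T)$ infinite [5, Example 2.5].

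Later work avoids this difficulty in various ways. Gomoyunov [2] treats Caputo systems of order greater than $\frac12$. In the stochastic theory, Hamaguchi–Wang [4] allow singular kernels but no terminal cost, while Wang–Yong–Zhou [13] and Gong–Wang [3] allow terminal costs with bounded kernels. For constant coefficients, Matignon–d'Andréa-Novel [8] showed that controllability is given by the Kalman condition at every order. They inserted a weight in the Gramian to remove its singularity, which changes the control cost. We know of no published description of Problem (P) for $\beta\le\frac12$.

We first show that $\frac12$ is the first of a sequence of thresholds $\frac12,\frac14,\frac16,\dots$. For Lipschitz coefficients, put $A_0=A(T,T)$, $B_0=B(T,T)$ and
$$\mathcal W_j=\operatorname{ran}\,(B_0,A_0B_0,\dots,A_0^{j-1}B_0),\qquad \mathcal W_0=\{0\},\qquad k=\Big\lfloor\frac1{2\beta}\Big\rfloor.\tag{1.3}$$
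Problem (P) is solvable for every target exactly when $G\mathcal W_k=\{0\}$, and then the optimal control has a causal feedback representation. Thus the theory of [5] survives at arbitrarily small orders for some nonzero terminal costs. If the condition fails, almost every target has no optimal control. The infimum is then that of a problem in which terminal displacements along $\mathcal W_k$ cost nothing.

Our main result measures how hard it is to approach the infimum. Suppose that all data are Lipschitz, $B_0\ne0$ and $G>0$. Let $\nu\ge1$ be the least index with $\mathcal W_\nu=\mathcal W_{\nu+1}$, and define
$$\rho=\min_{1\le j\le\nu}|1-2j\beta|,\qquad
\mathcal E(h)=\begin{cases}1/\log(1/h),&1/\beta\in\{2,4,\dots,2\nu\},\\[2pt] h^\beta\log^2(1/h),&1/\beta\in\{3,5,\dots,2\nu-1\},\\[2pt] h^\rho,&\text{otherwise.}\end{cases}\tag{1.4}$$
For every target outside a proper affine subspace, we prove that all admissible controls and all small $h$ satisfy
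$$J(u)-V+h\|u\|^2_{L^\infty(T-h,T)}\ge c\,\mathcal E(h).$$
Step controls on the uniform mesh of size $h$ attain this order. It follows that $\mathcal E(1/N)$ is the exact order of the Galerkin cost error on $N$ equal cells, for every fixed polynomial degree. For $\nu=3$, for instance, the orders are as follows.

| $\beta$ | $3/4$ | $1/2$ | $2/5$ | $1/3$ | $3/10$ | $1/4$ | $1/5$ |
|---|---|---|---|---|---|---|---|
| loss | $N^{-1/2}$ | $1/\log N$ | $N^{-1/5}$ | $N^{-1/3}\log^2N$ | $N^{-1/5}$ | $1/\log N$ | $N^{-1/5}\log^2N$ |

For $\beta>\frac12$, this is the familiar rate of approximation of a power singularity. For smaller orders, that error competes with the cost of a final steering maneuver, and the two resonate at the odd integers in (1.4). The same inequality determines the amplitude that an $\varepsilon$-optimal control must have, however it is computed.

Some ingredients are classical. The reduced terminal weight is a shorted operator in the sense of Anderson–Trapp [1], and passing to it is an instance of Simon's regular part of a quadratic form [12]. Free jump directions occur in singular control of ordinary differential equations [6], although there the control weight is degenerate. Scaling along the Kalman flag is the mechanism behind the estimates of Seidman [10] and Seidman–Yong [11] for fast controls. The feedback formula follows the projection argument of [9, 5].

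Section 2 identifies the free terminal directions. Section 3 settles solvability and gives the feedback. Section 4 describes the limiting control near $T$. The main inequality and its sharpness are proved in Section 5 and applied in Section 6.

## 2. Preliminary Results.

Let $\Delta=\{(t,s):0\le s<t\le T\}$, and let $\|\cdot\|$ be the norm of $L^2(0,T)$. The letters $K$ and $c$ denote positive constants. They may depend on the data, including $\beta$ and $\xi$, but not on the control or on the parameters $h,N,M$. We write $f\asymp g$ for $cg\le f\le Kg$.

**(A1)** The functions $A,B$ on $\Delta$ and $\varphi,Q,R$ on $[0,T]$ are bounded and Borel. The matrices $Q(t),R(t),G$ are symmetric, with $Q(t)\ge0$, $R(t)\ge\delta I>0$ and $G\ge0$.

Let $\mathcal A$ and $\mathcal B$ be the Volterra operators with kernels $A(t,s)(t-s)^{\beta-1}$ and $B(t,s)(t-s)^{\beta-1}$. We use the following facts from [5, Theorem 2.3 and the formulas after it], which hold for all $0<\beta<1$.

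The operator $I-\mathcal A$ is invertible on $L^2$. The operators $(I-\mathcal A)^{-1}\mathcal A$ and $\Theta=(I-\mathcal A)^{-1}\mathcal B$ have kernels $\Phi$ and $\Psi$, given by their Neumann series. These satisfy $|\Phi(t,s)|+|\Psi(t,s)|\le K(t-s)^{\beta-1}$ and
$$\Psi(t,s)=\frac{B(t,s)}{(t-s)^{1-\beta}}+\int_s^t\frac{\Phi(t,r)B(r,s)}{(r-s)^{1-\beta}}\,dr.\tag{2.1}$$
The same identity holds with $(\Psi,B)$ replaced by $(\Phi,A)$. The state is $X=\psi+\Theta u$, where $\psi(t)=\varphi(t)+\int_0^t\Phi(t,s)\varphi(s)ds$ is bounded.

Put $H(\tau)=\Psi(T,T-\tau)$ and $C=G^{1/2}$. A control $u\in\mathscr U$ is admissible when $CH(\tau)u(T-\tau)$ is integrable. Its terminal cost is then $|Y(u)|^2$, where
$$Y(u)=C(\psi(T)-\xi)+\int_0^TCH(\tau)u(T-\tau)\,d\tau.$$
Define
$$\mathcal N=\{p\in\mathbb R^n:H(\cdot)^\top p\in L^2\},\qquad\mathcal W=\mathcal N^\perp.$$
We call $\mathcal W$ the *free subspace*. It is $\{0\}$ when $\beta>\frac12$. To compute it in general, we freeze the coefficients at the corner $(T,T)$.

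**(A2)** There are matrices $A_0,B_0$ and a nondecreasing function $\omega$ such that
$$|A(t,s)-A_0|+|B(t,s)-B_0|\le\omega(T-s)\quad\text{on }\Delta,\qquad\int_0^T\omega(\tau)^2\tau^{2\beta-2}d\tau<\infty.$$

This covers Hölder continuous coefficients with any exponent greater than $\frac12-\beta$. We use the notation (1.3) under (A2), and put
$$B_j=\frac{\Gamma(\beta)^j}{\Gamma(j\beta)}A_0^{j-1}B_0\quad(j\ge1),\qquad H_0(\tau)=\sum_{j\ge1}\tau^{j\beta-1}B_j.$$
Let $\Phi_0$ be the same series with $B_0$ replaced by $A_0$. Each series is $\tau^{\beta-1}$ times an entire function of $\tau^\beta$.

**Theorem 2.1.** *Let (A1)–(A2) hold. Then, on $\Delta$,*
$$|\Psi(t,s)-H_0(t-s)|+|\Phi(t,s)-\Phi_0(t-s)|\le K\omega(T-s)(t-s)^{\beta-1}.\tag{2.2}$$
*Moreover, $\mathcal W=\mathcal W_k$.*

*Proof.* Let $K_0$ bound $A,B,A_0,B_0$. The $j$th term of either Neumann series integrates a product of $j$ coefficients against a positive scalar weight of total mass $\Gamma(\beta)^j(t-s)^{j\beta-1}/\Gamma(j\beta)$. All these coefficients are evaluated at points whose second coordinate is at least $s$. Freezing them therefore changes the product by at most $jK_0^{j-1}\omega(T-s)$. Summing over $j$ gives (2.2).

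By (A2), $H-H_0\in L^2$. If $j$ is the first index with $B_j^\top p\ne0$, then
$$H_0(\tau)^\top p=\tau^{j\beta-1}(B_j^\top p+o(1))\qquad(\tau\to0).$$
This is square integrable exactly when $j\beta>\frac12$. Hence $p\in\mathcal N$ if and only if $B_j^\top p=0$ for $1\le j\le k$. ∎

The integral condition in (A2) cannot be weakened.

**Example 2.2.** Let $\omega$ be continuous and nondecreasing, with $\omega(0)=0$ and $\int_0^T\omega(\tau)^2\tau^{2\beta-2}d\tau=\infty$. This forces $\beta\le\frac12$. Take $A=0$ and $B(t,s)=(1,\omega(T-s))^\top$. Then
$$H(\tau)^\top p=\tau^{\beta-1}(p_1+p_2\omega(\tau))$$
is square integrable only for $p=0$. Thus $\mathcal W=\mathbb R^2$, whereas $\mathcal W_k=\mathbb R\times\{0\}$.

## 3. Open-loop Solvability and Causal Feedback.

Throughout this section (A1) holds. Let $\Pi$ be the orthogonal projection onto $C\mathcal W$. A vector $y$ is orthogonal to $C\mathcal W$ exactly when $Cy\in\mathcal N$. Hence $(I-\Pi)CH\in L^2$, and the maps
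$$Lu=\int_0^T(I-\Pi)CH(\tau)u(T-\tau)\,d\tau,\qquad Y_*(u)=(I-\Pi)C(\psi(T)-\xi)+Lu$$
are continuous on all of $\mathscr U$.

Let $J_*$ be the running cost in (1.2) plus $|Y_*(u)|^2$. This is the cost (1.2) with $G$ replaced by $G_*=C(I-\Pi)C$. We have
$$\langle G_*x,x\rangle=\min_{w\in\mathcal W}\langle G(x+w),x+w\rangle,$$
so that $\ker G_*=\ker G+\mathcal W$ and $\operatorname{ran}G_*=\operatorname{ran}G\cap\mathcal N$.

The quadratic part of $J_*$ is
$$\Lambda=\Lambda_0+L^*L,\qquad\Lambda_0=R+\Theta^*Q\Theta\ge\delta I.$$
Therefore $J_*$ has a unique minimizer $\bar u\in\mathscr U$. With $\bar X=\psi+\Theta\bar u$, it is characterized by
$$R\bar u+\Theta^*Q\bar X+\Psi(T,\cdot)^\top p=0,\qquad p=CY_*(\bar u)\in\mathcal N.\tag{3.1}$$
From now on $\bar u,\bar X,p$ have this meaning.

**Lemma 3.1.** *The pair $(\bar u,p)$ is an affine function of $\xi$, unchanged when a vector of $\mathcal W$ is added to $\xi$. The map $\xi\mapsto p$ is onto $\operatorname{ran}G_*$.*

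*Proof.* The linear equations (3.1) involve $\xi$ only through $(I-\Pi)C\xi$, which proves the first assertion. Eliminating $\bar u$, we find that $y=Y_*(\bar u)$ satisfies
$$(I+L\Lambda_0^{-1}L^*)y=(I-\Pi)C(\psi(T)-\xi)-L\Lambda_0^{-1}\Theta^*Q\psi.$$
The matrix on the left is positive definite. It preserves the range of $(I-\Pi)C$, because this range contains $\operatorname{ran}L$. As $\xi$ varies, $y$ therefore covers this range, and $p=Cy$ covers $\operatorname{ran}G_*$. ∎

**Theorem 3.2.** *Let (A1) hold. Then $V=J_*(\bar u)$, and every admissible $u$ satisfies*
$$J(u)-V=\langle\Lambda(u-\bar u),u-\bar u\rangle+|\Pi Y(u)|^2.\tag{3.2}$$
*In particular, every minimizing sequence converges to $\bar u$ in $\mathscr U$. The infimum of $J$ over any weak-star dense linear subspace $\mathscr D$ of $L^\infty(0,T;\mathbb R^m)$ is also $V$.*

*Proof.* For admissible $u$ we have $J(u)=J_*(u)+|\Pi Y(u)|^2$. This gives (3.2) with $J_*(\bar u)$ in place of $V$.

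We claim that the pairs
$$\Big(u,\ \Pi\int_0^TCH(\tau)u(T-\tau)d\tau\Big),\qquad u\in\mathscr D,$$
are dense in $\mathscr U\times C\mathcal W$. Suppose that $(f,y)$ in this space is orthogonal to all of them. The integrable function $f(s)+H(T-s)^\top Cy$ annihilates $\mathscr D$, so it vanishes. Hence $Cy\in\mathcal N$, that is, $y\perp C\mathcal W$. Thus $y=0$ and $f=0$, which proves the claim.

There are therefore $u_i\in\mathscr D$ with $u_i\to\bar u$ and $\Pi Y(u_i)\to0$. Their costs tend to $J_*(\bar u)$. ∎

**Theorem 3.3.** *Under (A1), the following are equivalent:*

(i) *$G\mathcal W=\{0\}$;*

(ii) *every $u\in\mathscr U$ is admissible;*

(iii) *Problem (P) has an optimal control for every target.*

*If they fail, the targets with an optimal control lie in an affine subspace of codimension at least $\dim G\mathcal W\ge1$. If (A2) also holds, then (i) reads*
$$GA_0^{j-1}B_0=0\qquad\text{for all integers }1\le j\le\frac1{2\beta}.$$

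*Proof.* A function whose product with every $L^2$ function is integrable belongs to $L^2$. Thus (ii) means $CH\in L^2$, or $\operatorname{ran}C\subset\mathcal N$, which is (i). If (i) holds, then $J=J_*$, and (iii) follows.

In general, by (3.2), an optimal control exists exactly when $\bar u$ is admissible and $\Pi Y(\bar u)=0$. The admissible controls form a linear space independent of $\xi$. By Lemma 3.1, the set $\Xi$ of such targets is empty or affine.

Adding $w\in\mathcal W$ to $\xi$ preserves $\bar u$ and changes $\Pi Y(\bar u)$ by $-Cw$. Hence the direction space of $\Xi$ meets $\mathcal W$ only inside $\ker C$. Its codimension is therefore at least $\dim C\mathcal W=\dim G\mathcal W$. This also proves that (iii) implies (i). The last assertion follows from Theorem 2.1. ∎

We next record the feedback representation. For $0\le\sigma<T$, the causal and auxiliary trajectories of [5] are
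$$\bar X_\sigma=\psi+\Theta(\mathbf 1_{[0,\sigma)}\bar u),\qquad\bar X^a(\sigma)=\psi(T)+\int_0^\sigma\Psi(T,s)\bar u(s)ds.$$
Let $\Lambda_\sigma\ge\delta I$ be the compression of $\Lambda$ to the controls vanishing before $\sigma$. In that space, let $w_\sigma$ be the unique solution of the Fredholm equation
$$\Lambda_\sigma w_\sigma=-\mathbf 1_{[\sigma,T]}\big[\Theta^*Q\bar X_\sigma+\Psi(T,\cdot)^\top G_*(\bar X^a(\sigma)-\xi)\big].\tag{3.3}$$
Its data involve $\bar u$ only before time $\sigma$.

**Proposition 3.4.** *Under (A1), for almost every $t$,*
$$\bar u(t)=-R(t)^{-1}\Big\{\int_t^T\Psi(s,t)^\top Q(s)(\bar X_t+\Theta w_t)(s)\,ds+\Psi(T,t)^\top\big[G_*(\bar X^a(t)-\xi)+CLw_t\big]\Big\}.$$

*Proof.* For $w=\mathbf 1_{[\sigma,T]}\bar u$ we have
$$\bar X=\bar X_\sigma+\Theta w,\qquad p=G_*(\bar X^a(\sigma)-\xi)+CLw.$$
Restricting (3.1) to $[\sigma,T]$ shows that $w$ solves (3.3), so $w=w_\sigma$. This holds for every $\sigma$. At almost every $t$, (3.1) holds pointwise with an absolutely convergent integral. At such a time, substitute the two identities with $\sigma=t$. ∎

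**Example 3.5.** Let $m=1$, let $B$ be the first coordinate vector, and let $A$ be the matrix with ones just below the diagonal and zeros elsewhere. This is a chain of $n$ fractional integrators, and $\mathcal W$ consists of the first $\min\{k,n\}$ coordinates.

If only the last coordinate is penalized at $T$, then Problem (P) is solvable for every target exactly when $\beta>1/(2n)$. If $G=I$, then $G_*$ loses one coordinate at each of the orders $\frac12,\frac14,\dots,\frac1{2n}$.

## 4. Behavior near the Terminal Time.

The quantitative results use more regular data.

**(A3)** The functions $A,B$ are Lipschitz on $\overline\Delta$, the functions $\varphi,Q,R$ are Lipschitz on $[0,T]$, and $B(T,T)\ne0$.

Then (A2) holds with $A_0=A(T,T)$, $B_0=B(T,T)$ and $\omega(\tau)=K\tau$. In particular,
$$H(\tau)=H_0(\tau)+O(\tau^\beta).\tag{4.1}$$
The spaces $\mathcal W_j$ increase strictly up to $j=\nu$ and are constant afterwards. Put
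$$\ell=\min\{k,\nu\},\qquad b=\ell\beta,\qquad a=\begin{cases}(k+1)\beta,&k<\nu,\\1,&k\ge\nu.\end{cases}\tag{4.2}$$
Then $\mathcal W=\mathcal W_\ell$ and $0\le b\le\frac12<a\le1$.

Write $\mathcal K=R^{-1}\Theta^*Q\Theta$. Let $BV$ be the space of functions of bounded variation on $(0,T)$, modulo null sets, normed by the total variation of the extension by zero.

**Lemma 4.1.** *Let (A1) and (A3) hold. The operators $\mathcal A,\mathcal B,\mathcal A^*,\mathcal B^*$ are compact on $BV$. The operators $I-\mathcal A$, $I-\mathcal A^*$ and $I+\mathcal K$ are invertible on $BV$. Moreover, $H-H_0\in BV$.*

*Proof.* The maps $f\mapsto\mathbf 1_{\{t>r\}}A(t,t-r)f(t-r)$ are bounded on $BV$, uniformly in $0<r<T$. Integrating in $r$ shows that the Volterra operator with kernel $A(t,s)\kappa(t-s)$ has norm at most $K\|\kappa\|_{L^1(0,T)}$ on $BV$.

If $\kappa\in C_c^\infty(0,\infty)$, this kernel extends by zero to a Lipschitz function on the square. The operator then maps $L^1$ boundedly into $BV$, and is compact on $BV$ by Helly's theorem. Approximating $r^{\beta-1}$ in $L^1$ proves the compactness of $\mathcal A$. The other three operators are treated in the same way.

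The operators $I-\mathcal A$ and $I-\mathcal A^*$ are injective on $L^2$, so the Fredholm alternative makes them invertible on $BV$. It follows that $\mathcal K$ is compact on $BV$. Since $I+\mathcal K=R^{-1}\Lambda_0$ is injective on $L^2$, it too is invertible on $BV$.

For the last assertion, put
$$r_A(s)=\Phi(T,s)-\Phi_0(T-s),\qquad r_B(s)=\Psi(T,s)-H_0(T-s).$$
These functions are bounded by (2.2). Subtracting the frozen versions of (2.1) and its counterpart for $\Phi$ gives, column by column,
$$r_A^\top=e_A^\top+\mathcal A^*r_A^\top,\qquad r_B^\top=e_B^\top+\mathcal B^*r_A^\top.$$
Here, for $D\in\{A,B\}$,
$$e_D(T-\tau)=\frac{D(T,T-\tau)-D_0}{\tau^{1-\beta}}+\tau^\beta\int_0^1\Phi_0(\tau x)\,\frac{D(T-\tau x,T-\tau)-D_0}{(1-x)^{1-\beta}}\,dx.$$
We have $|\Phi_0(y)|+y|\Phi_0'(y)|\le Ky^{\beta-1}$, and $D$ is Lipschitz. Hence $e_D(T-\tau)$ is locally Lipschitz for $\tau>0$, with derivative $O(\tau^{\beta-1})$. Thus $e_A,e_B\in BV$, and consequently $r_A,r_B\in BV$. ∎

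For $h=T/N$, let $P_h$ be the orthogonal projection onto the step functions on the uniform mesh of size $h$.

**Proposition 4.2.** *Let (A1) and (A3) hold, and put $v=-R(T)^{-1}B_{k+1}^\top p$. A representative of $\bar u$ has the following properties.*

(i) *$|\bar u(T-\tau)|\le K\tau^{a-1}$. If $a<1$, then $\bar u(T-\tau)=\tau^{a-1}(v+o(1))$ as $\tau\to0$.*

(ii) *$\|\bar u-P_h\bar u\|^2\le Kh^{2a-1}$.*

*Proof.* (i) Equation (3.1) reads
$$(I+\mathcal K)\bar u=f,\qquad f=-R^{-1}\big(\Psi(T,\cdot)^\top p+\Theta^*Q\psi\big).\tag{4.3}$$
Since $p\perp\mathcal W_k$, the first $k$ terms of $H_0^\top p$ vanish. All terms vanish if $k\ge\nu$. The function $\Theta^*Q\psi$ is bounded. By (4.1), assertion (i) therefore holds for $f$.

Both $\Theta$ and $\Theta^*$ are dominated by a multiple of the operator with kernel $|t-s|^{\beta-1}$. Hence $\mathcal K$ preserves boundedness. By Young's inequality, some power $\mathcal K^q$ maps $L^2$ into $L^\infty$. If $a<1$ and $0<\varepsilon<\min\{\beta,1-a\}$, then
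$$\int_0^T|\tau-x|^{\beta-1}x^{a-1}dx\le K\int_0^\infty|\tau-x|^{\varepsilon-1}x^{a-1}dx=K\tau^{a-1+\varepsilon}.$$
In that case $\mathcal K$ maps functions of size $O(\tau^{a-1})$ to functions of size $O(\tau^{a-1+\varepsilon})$. Now (i) follows from
$$\bar u=\sum_{i=0}^{q-1}(-\mathcal K)^if+(-\mathcal K)^q\bar u.$$

(ii) Write $d_h(g)=\|g-P_hg\|$. Summing over cells gives $d_h(g)^2\le h\|g\|_{BV}^2$. If $k\ge\nu$, then $H_0^\top p=0$. Lemma 4.1 then gives successively $\psi\in BV$, $f\in BV$ and $\bar u\in BV$, which proves (ii).

Let $k<\nu$. Then $2a-1\le\min\{1,2\beta\}$. Since $d_h(R^{-1}g)\le Kd_h(g)+Kh\|g\|$, it suffices to treat the three terms of
$$-R\bar u=H_0(T-\cdot)^\top p+r_B^\top p+\mathcal B^*y,\qquad y=(I-\mathcal A^*)^{-1}Q\bar X\in L^2.$$
The function $f_0=H_0^\top p$ satisfies $|f_0(\tau)|+\tau|f_0'(\tau)|\le K\tau^{a-1}$. By Poincaré's inequality on each cell away from $\tau=0$,
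$$d_h(f_0)^2\le\int_0^h|f_0|^2d\tau+h^2\int_h^T|f_0'|^2d\tau\le Kh^{2a-1}.$$
The second term belongs to $BV$, so it contributes at most $Kh$.

For $g=\mathcal B^*y$, let $\kappa(r)=r^{\beta-1}\mathbf 1_{\{r>0\}}$. We have $\|\kappa(\cdot-x)-\kappa\|_{L^1(0,T)}\le Kx^\beta$. Together with the Lipschitz bound on $B$, Young's inequality gives $\|g(\cdot+x)-g\|_{L^2(0,T-x)}\le Kx^\beta\|y\|$. Therefore
$$d_h(g)^2\le\frac1h\int_0^h\|g(\cdot+x)-g\|^2_{L^2(0,T-x)}dx\le Kh^{2\beta}.$$
This completes the proof. ∎

We will use twice the identity
$$\langle B_{k+1}v,p\rangle=-\langle R(T)v,v\rangle.\tag{4.4}$$
Its first application shows that continuity of the optimal state has its own threshold, namely $\frac13$.

**Corollary 4.3.** *Let (A1) and (A3) hold. If $\beta>\frac13$, then $\bar X$ is continuous on $[0,T]$. If $\beta\le\frac13$ and $G_*B_{k+1}\ne0$, then $|\bar X(t)|\to\infty$ as $t\uparrow T$, for every target outside a proper affine subspace.*

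*Proof.* If $\beta>\frac13$, then $k\le1$, and (4.2) gives $a+\beta>1$. Hence $\bar u\in L^q$ for some $q>1/\beta$. Hölder's inequality shows that $\bar X$ is bounded, and then that the right-hand side of (1.1) is continuous.

In the second case $k<\nu$, since $G_*$ vanishes on $\mathcal W_k$. Thus $a+\beta=(k+2)\beta\le1$. By Lemma 3.1, $v\ne0$ outside a proper affine subspace. For such targets, (4.4) gives $B_0v\ne0$. By (2.2) and Proposition 4.2,
$$\bar X(T-\tau)=\psi(T-\tau)+\int_\tau^T(x-\tau)^{\beta-1}x^{a-1}\big(B_0v+\eta(\tau,x)\big)dx,$$
where $\eta$ is bounded and tends to zero with $x$, uniformly in $\tau<x$. As $\tau\to0$, the integral of the scalar weight tends to infinity by Fatou's lemma. Its part over $x\ge x_0$ stays bounded for each fixed $x_0>0$. The assertion follows. ∎

## 5. A Lower Bound and Its Sharpness.

In this section and the next, (A1) and (A3) hold and $G>0$.

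In terms of (4.2), we have $\rho=\min\{2a-1,1-2b\}<1$. The first line of (1.4) is the case $b=\frac12$, and the second is the case $a+b=1$. Put
$$\mu(h)=1+\int_h^T\tau^{a+b-2}d\tau,\qquad\lambda(h)=\int_h^T\tau^{2b-2}d\tau.$$
Evaluating these integrals gives, for small $h$,
$$\mathcal E(h)\asymp\frac{\mu(h)^2}{\lambda(h)},\qquad h^{2a-1}\le\mathcal E(h).\tag{5.1}$$

The matrix $P_G=C^{-1}\Pi C$ is a projection onto $\mathcal W$. For admissible $u$, set $Z(u)=P_G(X(T)-\xi)$. By (3.2),
$$J(u)-V\asymp\|u-\bar u\|^2+|Z(u)|^2.\tag{5.2}$$

If $\ell\ge1$, choose an orthonormal basis $\{e_i\}$ of $\mathcal W$ with $e_i\in\mathcal W_{j_i}\cap\mathcal W_{j_i-1}^\perp$, where $1\le j_i\le\ell$. The coordinates of $Z(u)$ are
$$Z_i(u)=\langle P_G(\psi(T)-\xi),e_i\rangle+\int_0^T\langle g_i(\tau),u(T-\tau)\rangle d\tau,\qquad g_i=(P_GH)^\top e_i.$$
Since $P_GB_j=B_j$ for $j\le\ell$ and $B_j^\top e_i=0$ for $j<j_i$, (4.1) yields
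$$g_i(\tau)=\tau^{j_i\beta-1}\big(\kappa_i+O(\tau^\beta)\big),\qquad\kappa_i=B_{j_i}^\top e_i.\tag{5.3}$$
For each $j$, the vectors $\kappa_i$ with $j_i=j$ are linearly independent. Indeed, a vector of $\mathcal W_j\cap\mathcal W_{j-1}^\perp$ annihilated by $B_j^\top$ is orthogonal to $\mathcal W_j$, hence zero.

**Theorem 5.1.** *Let (A1) and (A3) hold, and let $G>0$. There is a proper affine subspace $\Sigma\subset\mathbb R^n$ with the following property. For each $\xi\notin\Sigma$ there are $c,h_0>0$ such that*
$$J(u)-V+h\|u\|^2_{L^\infty(T-h,T)}\ge c\,\mathcal E(h)\tag{5.4}$$
*for every admissible $u$ and every $0<h\le h_0$.*

*Proof.* Denote the left-hand side by $\varepsilon^2$, which we may assume finite. By (5.2),
$$\|u-\bar u\|+|Z(u)|\le K\varepsilon,\qquad |u|\le\varepsilon h^{-1/2}\quad\text{a.e. on }(T-h,T).\tag{5.5}$$

If $a+b\le1$, then $k<\nu$ and $a<1$. In this case we take $\Sigma=\{\xi:v=0\}$. Since $\mathcal W_{k+1}\ne\mathcal W_k$, the matrix $B_{k+1}^\top$ does not vanish on $\mathcal N=\operatorname{ran}G_*$. Lemma 3.1 shows that $\Sigma$ is a proper affine subspace.

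*Case 1: $a+b<1$.* Here $\mathcal E(h)=h^{2a-1}$. For $v\ne0$ and small $h$, Proposition 4.2 and (5.5) give
$$ch^{a-1/2}\le\|\bar u\|_{L^2(T-h,T)}\le K\varepsilon.$$
This is (5.4).

In the remaining cases $\ell\ge1$. For an index $i$ with $j_i=\ell$, put
$$\zeta_i(h)=\langle P_G(\psi(T)-\xi),e_i\rangle+\int_h^T\langle g_i(\tau),\bar u(T-\tau)\rangle d\tau.$$
This quantity does not depend on $u$, and
$$\zeta_i(h)=Z_i(u)-\int_h^T\langle g_i(\tau),(u-\bar u)(T-\tau)\rangle d\tau-\int_0^h\langle g_i(\tau),u(T-\tau)\rangle d\tau.$$
Since $|g_i(\tau)|\le K\tau^{b-1}$, (5.5) and the Cauchy–Schwarz inequality imply
$$|\zeta_i(h)|\le K\varepsilon\big(1+\lambda(h)^{1/2}+h^{b-1/2}\big)\le K\varepsilon\lambda(h)^{1/2}.$$
By (5.1), it remains to find such an $i$ with $|\zeta_i(h)|\ge c\mu(h)$ for small $h$.

*Case 2: $a+b=1$.* Here $\ell=k$ and $\mu(h)\asymp\log(1/h)$. By (5.3) and Proposition 4.2,
$$\zeta_i(h)=\big(\langle e_i,B_kv\rangle+o(1)\big)\log(1/h).$$
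Suppose that $\langle e_i,B_kv\rangle=0$ for every $i$ with $j_i=k$. Then $B_kv\in\mathcal W_{k-1}$. Applying $A_0$ gives $B_{k+1}v\in\mathcal W_k$, and hence $\langle B_{k+1}v,p\rangle=0$. By (4.4), $v=0$. For $\xi\notin\Sigma$, therefore, one of the leading coefficients is nonzero.

*Case 3: $a+b>1$.* Here $\mu$ is bounded. Fix any $i$ with $j_i=\ell$. The integrand defining $\zeta_i$ is $O(\tau^{a+b-2})$, so $\zeta_i(h)$ has a finite limit $\zeta_i(0)$. By Lemma 3.1, this limit is affine in $\xi$, and it decreases by $1$ when $e_i$ is added to $\xi$. We take for $\Sigma$ the hyperplane on which it vanishes. Outside $\Sigma$ we have $|\zeta_i(h)|\ge c$ for small $h$. ∎

To show that (5.4) is sharp, we need a steering maneuver on a prescribed time scale.

**Lemma 5.2.** *Let $\ell\ge1$. There is $r_0>0$ such that, for $0<r\le r_0$ and $z=\sum_iz_ie_i$, there is a control $S_rz$ with*
$$\int_0^TP_GH(\tau)(S_rz)(T-\tau)\,d\tau=z,\qquad\|S_rz\|_\infty\le K\sum_ir^{-j_i\beta}|z_i|.$$
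*It vanishes before $T-\ell r$ and is constant on each of the last $\ell$ intervals of length $r$. The constant $K$ is independent of $r$ and $z$.*

*Proof.* Let $\mathscr F$ be the space of $\mathbb R^m$-valued functions that are constant on each of $(0,1),\dots,(\ell-1,\ell)$ and zero elsewhere. We seek $(S_rz)(T-\tau)=\phi(\tau/r)$ with $\phi\in\mathscr F$. By (5.3), the required equations are
$$\int_0^\ell x^{j_i\beta-1}\langle\kappa_i+O(r^\beta),\phi(x)\rangle dx=r^{-j_i\beta}z_i.\tag{5.6}$$
As $r\to0$, the linear functionals on the left converge. We claim that their limits are linearly independent.

Suppose that $\sum_i\alpha_ix^{j_i\beta-1}\kappa_i$ has mean zero on each of the $\ell$ cells. Then each of its components has at least $\ell$ distinct positive zeros. A nontrivial combination of $\ell$ distinct real powers has at most $\ell-1$ positive zeros, by Rolle's theorem and induction. Hence $\sum_{j_i=j}\alpha_i\kappa_i=0$ for every $j$, so all $\alpha_i$ vanish.

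The limiting linear map in (5.6) is thus surjective. Since $\mathscr F$ is finite dimensional, the maps for small $r$ have uniformly bounded right inverses. ∎

**Theorem 5.3.** *Let (A1) and (A3) hold, and let $G>0$. For every target and every sufficiently small $h=T/N$, there is a step control $u_h$ on the uniform mesh of size $h$ such that*
$$J(u_h)-V+h\|u_h\|_\infty^2\le K\mathcal E(h).$$

*Proof.* Put $\tilde u=P_h\bar u$. Proposition 4.2 and (5.1) give
$$|\tilde u(T-\tau)|\le K(\tau+h)^{a-1},\qquad\|\tilde u-\bar u\|^2+h\|\tilde u\|_\infty^2\le K\mathcal E(h).$$
If $\ell=0$, then $Z=0$, and $u_h=\tilde u$ works by (5.2).

Otherwise let $z=Z(\tilde u)$. It suffices to find a step control $w$ on the same mesh with
$$Z(\tilde u-w)=0,\qquad\|w\|^2+h\|w\|_\infty^2\le K\mathcal E(h),\tag{5.7}$$
and to take $u_h=\tilde u-w$. By (5.3),
$$|z_i|\le K\Big(1+\int_0^T\tau^{j_i\beta-1}(\tau+h)^{a-1}d\tau\Big)\le Kh^{j_i\beta-b}\mu(h).\tag{5.8}$$
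For the last inequality, split the integral at $h$ and use $j_i\beta\le b$ and $h^{a+b-1}\le K\mu(h)$.

Suppose first that $b<\frac12$. Take $w=S_hz$. It is supported on an interval of length $\ell h$, and $\|w\|_\infty\le Kh^{-b}\mu(h)$. Therefore
$$\|w\|^2+h\|w\|_\infty^2\le Kh^{1-2b}\mu(h)^2\le K\mathcal E(h).$$

Now let $b=\frac12$. We spread the maneuver over many scales, as in the usual logarithmic cutoff. Write $z=z'+z''$, where $z'$ contains the coordinates with $j_i=\ell$. Since $\mu$ is bounded, (5.8) gives $|z'|\le K$.

Fix $0<\varepsilon<\min\{\beta,a-\frac12\}$. If $j_i<\ell$, then $j_i\beta+\varepsilon<\frac12$. The first inequality in (5.8) then gives
$$|z_i|\le K\Big(1+\int_0^\infty\tau^{j_i\beta-1}(\tau+h)^{\varepsilon-1/2}d\tau\Big)\le Kh^{j_i\beta+\varepsilon-1/2}.$$
Hence $w''=S_hz''$ satisfies $\|w''\|^2+h\|w''\|_\infty^2\le Kh^{2\varepsilon}$.

Let $q\asymp\log(1/h)$ be the number of integers $j\ge0$ with $2^jh\le r_0$, and put
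$$w'=\frac1q\sum_{j=0}^{q-1}S_{2^jh}z'.$$
This is a step control on the mesh of size $h$, and it changes $Z$ by $z'$. Its $j$th summand is bounded by $K(2^jh)^{-1/2}$ and vanishes for $\tau>\ell2^jh$. Summing a geometric series, we obtain
$$|w'(T-\tau)|\le\frac Kq(\tau+h)^{-1/2}.$$
Thus $\|w'\|^2+h\|w'\|_\infty^2\le K/\log(1/h)$, and $w=w'+w''$ satisfies (5.7). ∎

## 6. Galerkin Schemes and Bounded Controls.

Fix a degree $d\ge0$. Let $V_N$ be the minimum of $J$ over the controls that are polynomials of degree at most $d$ on each of $N$ equal cells. This is the Ritz–Galerkin value of Problem (P).

**Theorem 6.1.** *Let (A1) and (A3) hold, let $G>0$, and let $\xi\notin\Sigma$. The constants below may also depend on $d$.*

(i) *For small $h$, every control that is a polynomial of degree at most $d$ on $(T-h,T)$ satisfies $J(u)-V\ge c\,\mathcal E(h)$. Moreover,*
$$V_N-V\asymp\mathcal E(1/N)\qquad(N\to\infty).$$

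(ii) *For large $N$, every control that is a polynomial of degree at most $N$ on $[0,T]$ satisfies $J(u)-V\ge c\,\mathcal E(N^{-2})$.*

*Proof.* Expansion in Legendre polynomials shows that a polynomial $f$ of degree at most $D$ on an interval $I$ satisfies
$$|I|\,\|f\|^2_{L^\infty(I)}\le(D+1)^2\|f\|^2_{L^2(I)}.\tag{6.1}$$
We claim that in both cases, with $h=T/N^2$ in (ii),
$$h\|u\|^2_{L^\infty(T-h,T)}\le K\int_0^T|u(T-\tau)|^2\min\{1,h/\tau\}^2d\tau.\tag{6.2}$$
In (i), this follows from (6.1) on the last cell. In (ii), define
$$F(\tau)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2,\qquad\tau=T\sin^2\theta,\quad0\le\theta\le\frac\pi2.$$
This is a polynomial of degree $N-1$ in $\tau$. It satisfies $0\le F\le\min\{1,h/\tau\}$, and $F\ge4/\pi^2$ on $[0,h]$. Applying (6.1) to $F(\tau)u(T-\tau)$ on $[0,T]$ proves (6.2).

Write $u=(u-\bar u)+\bar u$ on the right of (6.2). By (5.2), Proposition 4.2 and (5.1),
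$$h\|u\|^2_{L^\infty(T-h,T)}\le K(J(u)-V)+Kh^{2a-1}\le K(J(u)-V)+K\mathcal E(h).$$
Now apply (5.4) with $\eta h$ in place of $h$, where $0<\eta<1$. For fixed $\eta$ and small $h$, we have $\mathcal E(\eta h)\ge\frac12\eta^\rho\mathcal E(h)$. Hence
$$\tfrac c2\eta^\rho\mathcal E(h)\le(1+K\eta)(J(u)-V)+K\eta\,\mathcal E(h),$$
with $c$ and $K$ independent of $\eta$. Since $\rho<1$, we can fix $\eta$ so small that the last term is absorbed. This proves both lower bounds. The upper bound for $V_N$ is Theorem 5.3. ∎

Part (i) places no restriction on the control before $T-h$. It applies, for example, to every sample-and-hold implementation of a feedback law whose last holding period is $h$.

The next result makes no assumption on the form of the control. Put
$$V^M=\inf\{J(u):\|u\|_\infty\le M\}.$$

**Theorem 6.2.** *Let (A1) and (A3) hold, let $G>0$, and let $\xi\notin\Sigma$. Then $V^M-V\asymp\mathcal F(M)$ as $M\to\infty$, where*
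$$\mathcal F(M)=\begin{cases}1/\log M,&1/\beta\in\{2,4,\dots,2\nu\},\\[2pt] M^{-2\beta/(1-\beta)}(\log M)^{2/(1-\beta)},&1/\beta\in\{3,5,\dots,2\nu-1\},\\[2pt] M^{-2\rho/(1-\rho)},&\text{otherwise.}\end{cases}$$

*Proof.* For fixed $\theta>0$, choose $h$ of the form $T/N$ with $h\sim\theta\mathcal F(M)/M^2$. Substitution in (1.4) gives
$$hM^2\sim\theta\,\mathcal F(M),\qquad\mathcal E(h)\sim c_0\theta^\rho\mathcal F(M).$$
In the three cases, $c_0$ equals $\frac12$, $4/(1-\beta)^2$ and $1$, respectively.

If $\|u\|_\infty\le M$, Theorem 5.1 gives $J(u)-V\ge c\,\mathcal E(h)-hM^2$. Since $\rho<1$, a sufficiently small $\theta$ yields the lower bound.

For sufficiently large $\theta$, and then large $M$, the control of Theorem 5.3 satisfies $\|u_h\|_\infty^2\le K\mathcal E(h)/h\le M^2$. Its excess cost is at most $K\mathcal F(M)$. ∎

Under these assumptions, at each of the orders $\beta=\frac12,\frac14,\dots,\frac1{2\nu}$ and for small $\varepsilon$, an $\varepsilon$-optimal control has amplitude at least $e^{c/\varepsilon}$. A uniform mesh of fixed degree needs at least $e^{c/\varepsilon}$ cells to produce one.

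## 7. Concluding Remarks.

For the cost (1.2), the hypothesis $\beta>\frac12$ of [5] can be replaced by $G\mathcal W=\{0\}$. No weaker condition gives an optimal control for every target. Under (A2), this condition is a finite Kalman test at the terminal time.

The exact orders in Section 6 were proved for Lipschitz data with $B_0\ne0$, for $G>0$, and for targets outside $\Sigma$. We have not determined the leading constants, nor the orders for singular $G$. For global polynomials, only the lower bound was proved. The iterated Galerkin approximations of [5, Section 6] need not be polynomial near $T$, so Theorem 6.1 does not cover them. The amplitude bound of Theorem 6.2 applies to controls produced by any scheme.
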